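\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\bb}{\mathbb B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cvd}{\hfill$\blacksquare$\par\medskip}

\title{Near-Optimal Iteration Complexity of Learning Model Predictive Control for Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of iterations needed by Learning Model Predictive Control (LMPC) is studied for known linear systems with $n$ states, convex costs and compact convex constraints. The task has finite duration $T$, the horizon satisfies $n<N\le T$, and the first trajectory satisfies the constraints with a relative margin $s>0$. An index $\gamma$ is introduced which measures the effort needed to cancel a deviation of the plant in $N$ steps. For every plant there is a task on which any controller whose plans end in the safe set needs $\gamma/4$ iterations to bring the error down to a quarter of the cost range, even if it knows the optimal trajectory. An LMPC is presented which solves no problem longer than $N$ steps, never violates the constraints, and on every task reaches a fraction $\epsilon$ of the cost range in $O(\gamma\log(4T/s)/(s\epsilon))$ iterations. The constant depends only on $n$. The largest possible order of $\gamma$ is $(T/N)^n$, whatever the conditioning of the plant. In contrast, LMPC with a convex safe set and a fixed horizon can need at least order $T^{2n}$ iterations. The proposed controller does not guarantee a non-increasing iteration cost.
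\end{abstract}

\section{INTRODUCTION}
A system that repeats a task can use each execution, or iteration, to prepare the next one. Iterative learning control does this in order to track a given reference \cite{ilc}. Rosolia and Borrelli \cite{rb} introduced Learning Model Predictive Control (LMPC) for tasks in which no reference is available. Their controller plans $N$ steps ahead and requires each plan to end in the \emph{sampled safe set}, which consists of the states visited in earlier iterations. From such a state the rest of the task is known to be feasible. A related scheme, in which each agent steers optimally towards its predecessor, appears in \cite{pursuit}.

In \cite{rb} the authors proved recursive feasibility and a non-increasing iteration cost. Their optimality result concerns strictly convex problems, and it assumes that the iterations converge and that the limit satisfies an interior condition. In \cite{rblin} the safe set of a linear system was replaced by its convex hull, and time-varying safe sets were used in \cite{mintime}. In \cite{licq} a fixed point of the LMPC for the constrained linear quadratic regulator was shown to be optimal under a linear independence constraint qualification. That work also reports a suboptimal fixed point when the qualification fails. The recent scheme in \cite{mm} has logarithmic regret, measured against the best limiting cost among several LMPC instances. Rates are known for overlapping Schwarz methods \cite{schwarz}, which also optimize over time windows. These rates are local and require regularity conditions and a sufficiently long overlap. None of these works determines how many executions a controller of horizon $N$ needs in order to approach the optimum.

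This number is the main expense of learning, because every iteration is a physical experiment. Two effects contribute to it. The terminal constraint keeps each trajectory close to the previous ones, which slows down even a controller that knows where to go. In addition, a short horizon hides the direction of improvement. Our objective is to quantify both effects. We work with linear systems, convex tasks of finite duration $T$, horizons $N>n$ and a strictly feasible first trajectory.

There are three contributions. First, we identify the cost of the terminal constraint. For every plant it is given by a \emph{recovery index} $\gamma$, and $\gamma\le\sqrt n\,(11T/N)^n$ for all system matrices. A chain of integrators attains the order $(T/N)^n$. Second, we show that the short horizon costs little more. We design an LMPC whose plans end on the previous trajectory and which, at fixed accuracy and margin, needs $O(\gamma\log T)$ iterations. It therefore matches the lower bound \emph{for every plant}, up to a logarithm and a constant depending on $n$. It requires no smoothness, strict convexity, controllability or linear independence condition. Third, we show that existing LMPC is far from this limit. With the convex safe set and a fixed horizon it can need at least order $T^{2n}$ iterations. Moreover, the inequality used in \cite{rb} to certify a non-increasing cost can by itself prevent convergence to the optimum. Our controller gives up this inequality.

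The design borrows from first-order optimization. Its exponential weights are a variant of the area-convex regularizer of Sherman \cite{sherman}; see also \cite{jt}. It accumulates multipliers as in dual averaging \cite{nesterov}, extrapolates them as in \cite{cp}, and bounds an accumulated residual as in \cite{yn}. The bound on $\gamma$ rests on a discrete form of Tur\'an's inequality for exponential sums \cite{turan,nazarov}. Related estimates describe the cost of fast controls for a fixed plant \cite{seidman} and the growth of Gramians in terms of the norm of the system matrix \cite{tp}. What connects these tools to LMPC is Lemma~\ref{lem:split}, which splits any feasible trajectory into pieces of length $N$ and size $O(\gamma)$.

Section II defines the task and the recovery index. Section III presents the controller and proves its feasibility, its convergence rate and the lower bound. Section IV treats two examples, which give the worst-case bounds and the comparison with existing LMPC. Sections V and VI contain practical remarks and conclusions. The Appendix proves the two lemmas of Section II.

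\section{PROBLEM DEFINITION}
We study the linear system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\rr^n,\quad u_t\in\rr^m,
\end{equation}
and write $z_t=(x_t,u_t)$ and $z=(z_0,\dots,z_{T-1})$. The task is
\begin{subequations}\label{eq:task}
\begin{align}
J^*=\min_z\;&J(z),\qquad J(z)=\sum_{t=0}^{T-1}h_t(z_t)\\
\text{s.t. }&\eqref{eq:sys},\quad x_0=x_S,\quad x_T=x_F,\\
&z_t\in\cZ_t,\quad 0\le t<T.\label{eq:con}
\end{align}
\end{subequations}
Each $\cZ_t\subset\rr^{n+m}$ is compact and convex, and each $h_t$ is continuous and convex on $\cZ_t$. We shift and scale the cost so that
\begin{equation}\label{eq:range}
0\le J\le1\quad\text{on}\quad\cZ=\cZ_0\times\dots\times\cZ_{T-1}.
\end{equation}
Thus all errors are relative to the range of the cost. The trajectory realized at iteration $j$ is $z^j$, and its iteration cost is $J^j=J(z^j)$.

\begin{assumption}\label{as}
We are given a feasible trajectory $z^0$, an inner product on $\rr^{n+m}$ with norm $|\cdot|$ and unit ball $\bb$, and a margin $s\in(0,1]$ such that
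\[
z_t^0+s\bb\subseteq\cZ_t\subseteq z_t^0+\bb,\qquad0\le t<T.
\]
The horizon satisfies $n<N\le T$.
\end{assumption}

Such a norm and margin exist whenever each $z^0_t$ is interior to $\cZ_t$. We subtract $z^0$ from all trajectories, so that from now on $z^0=0$ and $x_S=x_F=0$. For sequences, $\ip{a}{b}$ means $\sum_t\ip{a_t}{b_t}$.

\begin{remark}
The formulation in \cite{rb} is time-invariant and has infinite duration. We keep the duration finite because its effect on the number of iterations is the object of study. Costs and constraints may depend on time, so stored states carry their time index.
\end{remark}

\subsection{Sampled Safe Set}
Let $\mathcal{SS}^j_t=\{x_t^0,\dots,x_t^j\}$ be the sampled safe set at time $t$, and let $\mathcal{CS}^j_t$ be its convex hull. Set $e(t)=\min\{t+N,T\}$.

\begin{definition}[Admissible sequence]\label{def:adm}
A sequence $z^1,z^2,\dots$ of feasible trajectories is \emph{$N$-admissible} if, for every $j\ge1$ and $t<T$, the state $x_t^j$ can be steered into $\mathcal{CS}^{j-1}_{e(t)}$ at time $e(t)$ without violating \eqref{eq:con}.
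\end{definition}

Any feasible predictive controller of horizon $N$ with the sampled or the convex safe set as terminal set generates such a sequence. The definition does not restrict the objective, memory or computation of the controller, nor its knowledge of the task.

\subsection{Recovery Index}
\begin{definition}[Excursion]
An \emph{excursion on $[a,b)$} is a solution of \eqref{eq:sys} with $x_a=x_b=0$, extended by $z_t=0$ for all integers $t\notin[a,b)$. The set $\cE$ consists of the excursions on $[0,T)$ with $|z_t|\le1$ for all $t$.
\end{definition}

Every feasible trajectory belongs to $\cE$. The states of an excursion lie in the reachable subspace $\cR$ of $(A,B)$. For $x\in\cR$ and $L\ge n$ let
\begin{equation}\label{eq:V}
V_L(x)=\min\Big\{\sum_{t=0}^{L-1}|z_t|^2:\ \eqref{eq:sys},\ x_0=x,\ x_L=0\Big\}.
\end{equation}
This is a positive definite quadratic form on $\cR$. The norm $\|x\|_N=\sqrt{V_N(x)/N}$ is the root mean square effort needed to cancel the deviation $x$ in $N$ steps.

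\begin{definition}[Recovery index]
The recovery index is
\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{1,\ \max_{z\in\cE}\max_t\|x_t\|_N\Big\}.
\end{equation}
\end{definition}

It depends only on $A$, $B$, the norm, $N$ and $T$. For fixed $A$, $B$, norm and $N$ it is bounded in $T$, since $|z_t|\le1$. It also has a bound that involves neither the plant nor the norm.

\begin{lemma}\label{lem:gamma}
For all $A$, $B$, all inner products and $n<N\le T$, we have $\gamma\le\sqrt n\,(11T/N)^n$.
\end{lemma}

Next we cover the task by overlapping windows. Let
\begin{equation}\label{eq:win}
D=\Big\lceil\frac{N-n}4\Big\rceil,\qquad\nu=4(n+1),\qquad I_k=[kD,e(kD)),\quad0\le k<\lceil T/D\rceil.
\end{equation}
Since $N-n\ge N/(n+1)$, we have $N/D\le\nu$. Hence each time belongs to at most $\nu$ windows. Fix a number
\begin{equation}\label{eq:alpha}
\alpha\ge6n\sqrt{n+1}\;22^n\gamma,
\end{equation}
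and let $\Xi_k$ be the set of excursions $\xi$ on $I_k$ with $|\xi_t|\le\alpha$ for all $t$.

\begin{lemma}\label{lem:split}
Let $n<N\le T$. Every $z\in\cE$ can be written as $z=\sum_k\xi_k$ with $\xi_k\in\Xi_k$.
\end{lemma}

\section{LMPC CONTROL DESIGN}
The proposed controller ends every plan on the previous trajectory. It learns a quadratic stage cost, which carries information between neighboring windows. We first state the control law, then show that it is safe, and finally compare its speed with that of all admissible sequences.

\subsection{LMPC Formulation}
Define
\begin{equation}\label{eq:par}
\eta=\frac1{256\,\nu\alpha},\qquad\kappa=\frac{3\log(4T/s)}{\eta s},\qquad\psi(r)=\frac{\cosh|r|}T,
\end{equation}
and choose a real number $j_0\ge\kappa$. For each time $t$ the controller stores three vectors $r_t,\lambda_t,\mu_t\in\rr^{n+m}$. For each window it stores an excursion $\zeta_k$ on $I_k$. All of them are zero at iteration $0$.

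Iteration $j\ge1$ starts with the plan $z^{j,-1}=z^{j-1}$. At time $kD$ the controller solves the finite time optimal control problem
\begin{equation}\label{eq:mpc}
\xi^j_k=\arg\min_{\xi\in\Xi_k}\ \sum_{t\in I_k}\Big[\frac\eta\alpha\,\psi(r^{j-1}_t)\,|\xi_t|^2+\ip{\mu^{j-1}_t+\eta\lambda_t^{j-1}}{\xi_t}\Big].
\end{equation}
It corrects the plan by
\begin{equation}\label{eq:plan}
\zeta_k^j=\zeta_k^{j-1}+\frac{\xi_k^j-\zeta_k^{j-1}}{j+j_0},\qquad z^{j,k}=z^{j,k-1}+\zeta_k^j-\zeta_k^{j-1},
\end{equation}
and applies the inputs of $z^{j,k}$ for $D$ steps, or until the task ends.

At time $t$ all windows containing $t$ have been processed. Writing $\xi^j_{k,t}$ for the value of $\xi_k^j$ at time $t$, the controller then updates the data stored at that time:
\begin{subequations}\label{eq:upd}
\begin{align}
v_t^j&=\sum_k\xi^j_{k,t},\qquad w_t^j=2-\frac\eta\alpha\sum_k|\xi^j_{k,t}|^2,\label{eq:vw}\\
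y_t^j&=\arg\min_{y\in\cZ_t}\ \eta h_t(y)+w_t^j\,\psi\big(r_t^{j-1}+\eta(v_t^j-y)\big),\label{eq:y}\\
r_t^j&=r_t^{j-1}+\eta(v_t^j-y_t^j),\qquad\lambda_t^j=w_t^j\nabla\psi(r_t^j),\qquad\mu_t^j=\mu_t^{j-1}+\eta\lambda_t^j.\label{eq:r}
\end{align}
\end{subequations}
Note that $2-1/256\le w_t^j\le2$. Problems \eqref{eq:mpc} and \eqref{eq:y} have strictly convex objectives and nonempty compact convex feasible sets, so their solutions exist and are unique.

\begin{remark}
By \eqref{eq:plan}, the new plan is an affine function of $\xi$. In terms of the plan, \eqref{eq:mpc} is a predictive control problem with initial state $x^j_{kD}$, terminal state $x^{j-1}_{e(kD)}$, a quadratic stage cost and a trust region. Theorem~\ref{th:feas} shows that adding \eqref{eq:con} to this problem does not change its solution.
\end{remark}

\begin{remark}
The sequence $v^j$ satisfies the dynamics, the sequence $y^j$ satisfies the constraints, and $r^j$ accumulates their difference. Safety requires $r_t^j$ to be small at every time $t$, which is the purpose of the exponential $\psi$. The factor $w_t^j$ compensates for the variation of the quadratic weight in \eqref{eq:mpc} between iterations.
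\end{remark}

\subsection{Recursive feasibility}
Both feasibility and convergence follow from one inequality.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as} hold. Then, for every $j\ge1$,
\begin{equation}\label{eq:energy}
\sum_{t=0}^{T-1}\psi(r_t^j)+\eta\sum_{i=1}^j\big(J(y^i)-J^*\big)\le2.
\end{equation}
\end{lemma}

\textbf{Proof:} Write $P_t^j=\psi(r_t^j)$ and
\[
\beta_t^j=P_t^{j-1}-P_t^j-\ip{\nabla\psi(r_t^j)}{r_t^{j-1}-r_t^j}\ge0.
\]
We omit the index $t$ in pointwise estimates.

First, we bound the variation of $\psi$. The function $g=\log\psi$ is convex, $|\nabla g|\le1$, and $\nabla g$ is $1$-Lipschitz. Indeed, the eigenvalues of its Hessian are $\cosh^{-2}|r|$ and $\tanh|r|/|r|$. In particular $|\nabla\psi|\le\psi$. Since $|r^j-r^{j-1}|\le\eta(\nu\alpha+1)\le1/128$, we have
\begin{equation}\label{eq:ratio}
P^j\le2P^{j-1}.
\end{equation}
With $\tau=g(r^{j-1})-g(r^j)$,
\begin{align*}
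\beta^j&=P^j(\mathrm e^\tau-1-\tau)+P^j\big(\tau-\ip{\nabla g(r^j)}{r^{j-1}-r^j}\big)\\
&\ge\big(\sqrt{P^j}-\sqrt{P^{j-1}}\big)^2+\tfrac12P^j|\nabla g(r^j)-\nabla g(r^{j-1})|^2.
\end{align*}
Here we used $\mathrm e^\tau-1-\tau\ge(\mathrm e^{\tau/2}-1)^2$ and the inequality $g(a)-g(b)-\ip{\nabla g(b)}{a-b}\ge\frac12|\nabla g(a)-\nabla g(b)|^2$, which holds for convex functions with $1$-Lipschitz gradient \cite[Thm.~2.1.5]{lectures}. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality,
\[
|P^j-P^{j-1}|+P^j|\nabla g(r^j)-\nabla g(r^{j-1})|\le\sqrt{(1+\sqrt2)^2+4}\;\sqrt{P^{j-1}\beta^j}.
\]
As $\nabla\psi=\psi\nabla g$, this gives
\begin{equation}\label{eq:dpsi}
|P^j-P^{j-1}|\le4\sqrt{P^{j-1}\beta^j},\qquad|\nabla\psi(r^j)-\nabla\psi(r^{j-1})|\le4\sqrt{P^{j-1}\beta^j}.
\end{equation}

Next, we define a Lyapunov function in the iteration index. Problem \eqref{eq:mpc} gives $\xi^1=0$, and we set $\xi^0=0$ and $w^0=2$. Let
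\[
a_t^j=\Big(\frac\eta\alpha\sum_k|\xi_{k,t}^{j+1}-\xi_{k,t}^j|^2\Big)^{1/2},\qquad G^j=\sum_tP_t^{j-1}(a_t^j)^2,\qquad E^j=\sum_tP_t^jw_t^{j+1}-\ip{\mu^j}{v^{j+1}},
\]
with $G^0=0$. Then $a^0=0$ and $E^0=2$. For $\xi\in\prod_k\Xi_k$ define $v(\xi)$ and $w(\xi)$ as in \eqref{eq:vw}, and let
\[
\mathcal L^j(\xi)=\sum_tP_t^jw_t(\xi)-\ip{\mu^j+\eta\lambda^j}{v(\xi)}.
\]
This concave quadratic function separates over the windows, and by \eqref{eq:mpc} its maximizer over $\prod_k\Xi_k$ is $\xi^{j+1}$. Therefore $\mathcal L^{j-1}(\xi^{j+1})\le\mathcal L^{j-1}(\xi^j)-G^j$. Using $\mu^j=\mu^{j-1}+\eta\lambda^j$, this reads
\[
E^j\le E^{j-1}-G^j-\eta\ip{\lambda^{j-1}}{v^j}-\eta\ip{\lambda^j-\lambda^{j-1}}{v^{j+1}}+\sum_t(P_t^j-P_t^{j-1})w_t^{j+1}.
\]
By \eqref{eq:r}, $(P_t^j-P_t^{j-1})w_t^j=\eta\ip{\lambda_t^j}{v_t^j-y_t^j}-w_t^j\beta_t^j$. Since $w_t^j\ge1$, we obtain
\begin{equation}\label{eq:step}
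E^j+\eta\ip{\lambda^j}{y^j}\le E^{j-1}-G^j+\sum_t(R_t^j-\beta_t^j),
\end{equation}
where
\[
R_t^j=(P_t^j-P_t^{j-1})(w_t^{j+1}-w_t^j)-\eta\ip{\lambda_t^j-\lambda_t^{j-1}}{v_t^{j+1}-v_t^j}.
\]

We now bound this remainder. At most $\nu$ windows contain a given time and $\eta\nu\alpha=1/256$, so the Cauchy--Schwarz inequality gives
\[
|w^{j+1}-w^j|\le a^j/8,\qquad\eta|v^{j+1}-v^j|\le a^j/16.
\]
Moreover $\lambda^j-\lambda^{j-1}=w^j(\nabla\psi(r^j)-\nabla\psi(r^{j-1}))+(w^j-w^{j-1})\nabla\psi(r^{j-1})$. From \eqref{eq:dpsi},
\[
|\lambda^j-\lambda^{j-1}|\le8\sqrt{P^{j-1}\beta^j}+P^{j-1}a^{j-1}/8,
\]
and consequently
\[
R^j\le\sqrt{P^{j-1}\beta^j}\,a^j+\frac{P^{j-1}a^{j-1}a^j}{128}\le\beta^j+\frac{P^{j-1}(a^j)^2}2+\frac{P^{j-1}(a^{j-1})^2}{256}.
\]
By \eqref{eq:ratio}, the sum over $t$ of the last term is at most $G^{j-1}/2$; for $j=1$ it is zero. Thus \eqref{eq:step} gives $E^j+G^j/2+\eta\ip{\lambda^j}{y^j}\le E^{j-1}+G^{j-1}/2$. Summing over the iterations,
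\begin{equation}\label{eq:upper}
E^j+\eta\sum_{i=1}^j\ip{\lambda^i}{y^i}\le2.
\end{equation}

Finally, let $z^*$ solve \eqref{eq:task}. By Lemma~\ref{lem:split}, $z^*=v(\xi^*)$ for some $\xi^*\in\prod_k\Xi_k$. The inequality $\mathcal L^j(\xi^{j+1})\ge\mathcal L^j(\xi^*)$ gives
\begin{equation}\label{eq:lower}
E^j+\ip{\mu^j}{z^*}\ge\sum_tP_t^jw_t(\xi^*)+\eta\ip{\lambda^j}{v^{j+1}-z^*}\ge\sum_tP_t^j,
\end{equation}
because $w_t(\xi^*)\ge2-1/256$, $|\lambda_t^j|\le2P_t^j$ and $\eta|v_t^{j+1}-z_t^*|\le1/128$. The optimality condition for \eqref{eq:y} gives $J(y^i)-J^*\le\ip{\lambda^i}{y^i-z^*}$. Together with \eqref{eq:upper}, \eqref{eq:lower} and $\mu^j=\eta\sum_{i\le j}\lambda^i$, this proves \eqref{eq:energy}. \cvd

\begin{theorem}\label{th:feas}
Consider system \eqref{eq:sys} under the LMPC \eqref{eq:mpc}--\eqref{eq:upd}, and let Assumption~\ref{as} hold. Then every plan $z^{j,k}$ is feasible for \eqref{eq:task}, passes through the current state at time $kD$, and reaches $x^{j-1}_{e(kD)}\in\mathcal{SS}^{j-1}_{e(kD)}$ at time $e(kD)$. In particular, all closed-loop trajectories are feasible and form an $N$-admissible sequence.
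\end{theorem}

\textbf{Proof:} We first bound $\rho=\max_t|r_t^j|$. By \eqref{eq:r},
\begin{equation}\label{eq:sumv}
\sum_{i=1}^jv^i=\sum_{i=1}^jy^i+r^j/\eta.
\end{equation}
Suppose $\rho>0$. Let $c=\rho/(\eta s)$ and $b=sr^j/\rho$, so that $b\in\cZ$ by Assumption~\ref{as}. The excursion
\[
\frac{\sum_iv^i}{j+c}=\frac{\sum_iy^i+cb}{j+c}
\]
lies in $\cZ$, and so it is feasible. Convexity and \eqref{eq:range} give $jJ^*\le(j+c)J^*\le\sum_iJ(y^i)+c$. Substituting in \eqref{eq:energy} yields $\cosh\rho\le T(2+\rho/s)$. Hence $\mathrm e^\rho\le2T(2+\rho)/s\le(4T/s)\,\mathrm e^{\rho/2}$, that is,
\begin{equation}\label{eq:rho}
|r_t^j|\le2\log(4T/s)\qquad\text{for all }t\text{ and }j.
\end{equation}

From \eqref{eq:plan} we obtain by induction
\[
\zeta_k^j=\frac{\sum_{i\le j}\xi_k^i}{j+j_0}\in\Xi_k,\qquad z^{j,k}=\sum_{l\le k}\zeta_l^j+\sum_{l>k}\zeta_l^{j-1},\qquad z^j=\sum_l\zeta_l^j.
\]
Indeed, each correction is an excursion on $I_k$, so it changes neither the past nor the current state. The realized trajectory is therefore the last plan of the iteration. For the same reason $z^{j,k}$ coincides with $z^{j-1}$ from time $e(kD)$ on. By \eqref{eq:plan} and \eqref{eq:sumv},
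\[
(j+j_0)z^{j,k}=\sum_{i=1}^jy^i+q,\qquad q=r^j/\eta-\sum_{l>k}(\xi_l^j-\zeta_l^{j-1}).
\]
By \eqref{eq:rho}, $|q_t|\le2\log(4T/s)/\eta+2\nu\alpha\le s\kappa$. Thus $q/\kappa\in\cZ$, and
\begin{equation}\label{eq:comb}
z^{j,k}=\frac{\sum_{i\le j}y^i+\kappa\,(q/\kappa)+(j_0-\kappa)\,z^0}{j+j_0}
\end{equation}
is a convex combination of points of $\cZ$. So the plan is feasible. For $kD\le t<(k+1)D$ it steers $x_t^j$ to $x^{j-1}_{e(t)}$, which proves admissibility. \cvd

\subsection{Convergence properties}
We show two results. The first bounds the error of the proposed controller at every iteration. The second shows that no admissible sequence can be much faster on all tasks, whatever the plant.

\begin{theorem}\label{th:rate}
Consider system \eqref{eq:sys} under the LMPC \eqref{eq:mpc}--\eqref{eq:upd}, and let Assumption~\ref{as} hold. Then, for every $j\ge1$,
\begin{equation}\label{eq:rate}
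J^j-J^*\le\frac{2\kappa+(j_0-\kappa)(J^0-J^*)}{j+j_0}.
\end{equation}
In particular, take $j_0=\kappa$ and equality in \eqref{eq:alpha}. Then $J^j-J^*\le\epsilon$ for all
\begin{equation}\label{eq:count}
j\ge C_n\,\frac{\gamma\,\log(4T/s)}{s\,\epsilon},
\end{equation}
where $C_n$ depends only on $n$. The same holds if $\gamma$ is replaced by $\sqrt n\,(11T/N)^n$ in both \eqref{eq:alpha} and \eqref{eq:count}.
\end{theorem}

\textbf{Proof:} Apply \eqref{eq:comb} to the last plan of iteration $j$. By convexity and \eqref{eq:range},
\[
(j+j_0)J^j\le\sum_{i\le j}J(y^i)+\kappa+(j_0-\kappa)J^0.
\]
Lemma~\ref{lem:energy} gives $\sum_{i\le j}J(y^i)\le jJ^*+2/\eta\le jJ^*+\kappa$. Subtracting $(j+j_0)J^*$ and using $J^*\ge0$ proves \eqref{eq:rate}. For $j_0=\kappa$ the error is at most $2\kappa/j$, and $\kappa=768\,\nu\alpha\log(4T/s)/s$. This gives \eqref{eq:count}. The last statement follows from Lemma~\ref{lem:gamma}. \cvd

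\begin{remark}
The iteration cost need not be monotone. However, \eqref{eq:rate} implies $J^j\le J^0+2\kappa/j_0$. A larger $j_0$ therefore limits the possible loss with respect to the first trajectory, at the price of slower learning.
\end{remark}

\begin{theorem}\label{th:lower}
Consider any system \eqref{eq:sys}, any inner product and any $n<N\le T$. There is a task with $\cZ_t=\bb$ and affine stage costs satisfying \eqref{eq:range} on which every $N$-admissible sequence has
\[
J^j-J^*\ge\frac12-\frac j\gamma,\qquad j\ge1.
\]
This task satisfies Assumption~\ref{as} for every $s\in(0,1]$.
\end{theorem}

\textbf{Proof:} If $\gamma=1$ there is nothing to prove. Otherwise let $z^*\in\cE$ and $t^*$ attain the maximum in \eqref{eq:gamma}. Choose a linear functional $f$ on $\cR$ with $|f(x)|\le\|x\|_N$ and $f(x^*_{t^*})=\gamma$. On the space of excursions on $[0,T)$, with the norm $\max_t|z_t|$, the functional $z\mapsto f(x_{t^*})/\gamma$ has norm one. By the Hahn--Banach theorem it extends to all sequences as $z\mapsto\ip{c}{z}$ with $\sum_t|c_t|=1$. Let
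\[
J(z)=\tfrac12\big(1-\ip{c}{z}\big).
\]
This is a sum of affine stage costs, it satisfies \eqref{eq:range}, and $J^*=J(z^*)=0$.

Now take an admissible sequence. At time $t$ of iteration $j$, some trajectory in $\bb$ steers $x_t^j$ to a convex combination $\sum_{i<j}\theta_ix^i_{e(t)}$. Subtracting $\sum_{i<j}\theta_iz^i$ gives a trajectory in $2\bb$ which steers $x_t^j-\sum_i\theta_ix_t^i$ to zero within $N$ steps. Hence
\[
\|x_t^j\|_N\le2+\max_{i<j}\|x_t^i\|_N.
\]
Since $z^0=0$, we get $\|x_t^j\|_N\le2j$. Therefore $J^j=\frac12(1-f(x^j_{t^*})/\gamma)\ge\frac12-j/\gamma$. \cvd

For every plant and every $\epsilon\le1/4$, the number of iterations that the best admissible controller needs on its hardest task thus lies between $\gamma/4$ and the bound \eqref{eq:count}, rounded up. We do not claim that the factors $\log(4T/s)$ and $1/\epsilon$ are necessary.

\section{Examples}
The examples compare the proposed controller with the usual LMPC. In our notation, the latter solves at time $t$ of iteration $j$
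\begin{subequations}\label{eq:std}
\begin{align}
\min_{z,\theta}\ &\sum_{k=t}^{e(t)-1}h_k(z_k)+\sum_{i\in M}\theta_i\sum_{k=e(t)}^{T-1}h_k(z_k^i)\\
\text{s.t. }&\eqref{eq:sys},\quad z_k\in\cZ_k,\quad x_t=x_t^j,\quad x_{e(t)}=\sum_{i\in M}\theta_ix^i_{e(t)},\quad\theta\ge0,\quad\sum_{i\in M}\theta_i=1.
\end{align}
\end{subequations}
Here $M\subseteq\{0,\dots,j-1\}$ contains $j-1$ and is fixed during the iteration. Taking all past iterations gives the time-indexed form of the convex safe set controller \cite{rblin}. Requiring in addition $\theta_i\in\{0,1\}$ gives that of the sampled safe set controller \cite{rb}.

\subsection{Chain of Integrators}
Let $T\ge16N$, $N>n$ and $s\in(0,1]$. We use the standard Euclidean norm and the system
\begin{equation}\label{eq:chain}
x^{(i)}_{t+1}=x_t^{(i)}+x_t^{(i+1)}/T,\quad i=1,\dots,n,\qquad x_t^{(n+1)}=u_t.
\end{equation}
We call $p_t=x_t^{(1)}$ the position. For every integer $k$, the first entry of $A^kB$ is $T^{-n}\binom k{n-1}$. Hence, for $L\ge1$,
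\begin{equation}\label{eq:imp}
|(A^kB)_1|\le T^{-n}L^{n-1}\qquad\text{for }-L\le k<L.
\end{equation}

Fix a smooth function $\phi$ on $\rr$ which vanishes outside $[1/8,7/8]$, equals a constant $b_n>0$ on $[1/4,3/4]$, and satisfies $\sum_{i=0}^n\sup|\phi^{(i)}|^2\le1/4$. The constant $b_n$ depends only on $n$. Let $z^*$ be the solution of \eqref{eq:chain} with position $\phi(t/T)$. Its entries are difference quotients of $\phi$, so it is an excursion on $[0,T)$ with $|z_t^*|\le1/2$. Also $u_t^*=0$ for $T/4\le t\le5T/8$. The task is
\begin{equation}\label{eq:ex}
h_t(x,u)=\frac{(u-u_t^*)^2}{4T},\qquad\cZ_t=\begin{cases}\bb\cap\{|u|\le s\},&T/4\le t\le5T/8,\\ \bb,&\text{otherwise.}\end{cases}
\end{equation}
Assumption~\ref{as} and \eqref{eq:range} hold, $J^*=0$, and no constraint is active along $z^*$. By \eqref{eq:imp} with $L=T$, any feasible $z$ has $|p_t-p_t^*|\le T^{-1}\sum_k|u_k-u_k^*|\le2\sqrt{J(z)}$. With $\epsilon_n=b_n^2/16$, it follows that
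\begin{equation}\label{eq:far}
J(z)\le\epsilon_n\quad\Longrightarrow\quad p_t\ge b_n/2\quad\text{for }T/4\le t\le T/2.
\end{equation}

\begin{theorem}\label{th:chain}
For the task \eqref{eq:chain}, \eqref{eq:ex} we have $\gamma\ge b_n(T/N)^n$. If an $N$-admissible sequence has $J^j-J^*\le\epsilon_n$, then
\[
j\ge\frac{b_n}{4s}\Big(\frac TN\Big)^n.
\]
\end{theorem}

\textbf{Proof:} If the inputs $u_0,\dots,u_{N-1}$ steer $x$ to zero, then $x=-\sum_{k<N}A^{-k-1}Bu_k$. By \eqref{eq:imp},
\begin{equation}\label{eq:back}
|x^{(1)}|\le\Big(\frac NT\Big)^n\frac1N\sum_{k<N}|u_k|.
\end{equation}
Thus $|x^{(1)}|\le(N/T)^n\|x\|_N$, and the bound on $\gamma$ follows by considering $z^*$.

Let $T/4\le t\le T/2$. All inputs on $[t,t+N)$ are bounded by $s$. As in the proof of Theorem~\ref{th:lower}, a difference $x_t^j-\sum_{i<j}\theta_ix_t^i$ can be steered to zero in $N$ steps, now with inputs bounded by $2s$. By \eqref{eq:back} and induction, $|p_t^j|\le2sj(N/T)^n$. The claim follows from \eqref{eq:far}. \cvd

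Theorems~\ref{th:rate} and \ref{th:chain} determine the worst case over all plants and tasks. For $T\ge16N$ and fixed accuracy $\epsilon\le\epsilon_n$, it has order $s^{-1}(T/N)^n$, up to the factor $\log(4T/s)$.

\begin{remark}
For $s=1$, Theorem~\ref{th:chain} remains true if plans may end in the convex hull of all stored states, regardless of their time index. One subtracts a combination of time-shifted stored trajectories, extended by zero, and applies the induction to $\max_t|p_t^j|$. The condition $N>n$ is also natural. For \eqref{eq:chain} the only excursion of length at most $n$ is zero, so the controller \eqref{eq:std} with $N\le n$ can only repeat $z^0$, whatever its objective.
\end{remark}

For the controller \eqref{eq:std} the exponent of $T$ is at least twice as large. We allow it to apply $\ell$ inputs of each plan, so that the comparison does not depend on the replanning period. The usual choice is $\ell=1$, and our controller uses $\ell=D\ge N/\nu$.

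\begin{theorem}\label{th:slow}
Consider the task \eqref{eq:chain}, \eqref{eq:ex}. Suppose that the convex problem \eqref{eq:std} is solved at the times $0,\ell,2\ell,\dots$, where $1\le\ell\le N$. If $J^j-J^*\le\epsilon_n$, then
\[
j\ge\Big(\frac{b_n}{32}\Big)^2\,\frac\ell N\,\Big(\frac TN\Big)^{2n}.
\]
\end{theorem}

\textbf{Proof:} Fix an iteration $i$. Complete the plan computed at time $t$ by the realized past and by the combination of stored trajectories with the optimal weights $\theta$. Call the result $Z^t$. By convexity, $Z^t$ and the same $\theta$ give a feasible candidate at time $t+\ell$, and this shift does not increase the sum of the incurred cost and the objective. At time $0$ the candidate is $z^{i-1}$.

Let $\delta^{i,t}$ be the difference between the optimal and the candidate input vectors on $[t,e(t))$. The objective is quadratic in the inputs and linear in $\theta$, and the feasible set is convex. So the optimum improves on the candidate by at least $|\delta^{i,t}|^2/(4T)$. These improvements add up to at most $J^{i-1}-J^i$, and therefore
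\begin{equation}\label{eq:budget}
\sum_{i=1}^j\sum_t|\delta^{i,t}|^2\le4T.
\end{equation}

Take an integer $a\in[T/4,T/2]$, and let $t$ be the last replanning time with $t+N\le a$. At time $a$ the state of $Z^t$ lies in $\mathcal{CS}_a^{i-1}$. The windows of all later plans extend beyond $a$. Before time $a$, the inputs of $z^i$ and $Z^t$ thus differ by the sum of the vectors $\delta^{i,t'}$ over the replanning times $t'\in(a-N,a)$. By \eqref{eq:imp},
\[
|p_a^i|\le\max_{i'<i}|p_a^{i'}|+T^{-n}N^{n-1/2}\sum_{a-N<t'<a}|\delta^{i,t'}|.
\]
Iterate this bound over $i=1,\dots,j$ and sum over $a$. There are at least $T/8$ values of $a$. Each $t'$ occurs for at most $N$ of them, and at most $T/\ell$ values of $t'$ occur. From \eqref{eq:far}, \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
\frac{Tb_n}{16}\le T^{-n}N^{n+1/2}\sqrt{jT/\ell}\,\sqrt{4T},
\]
which is the claim. \cvd

\subsection{Integrator with a Delayed Reward}
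The second example explains why the proposed controller does not certify an improvement at every iteration. Let $T=4q$ with $q$ an integer, let $N\le q$, and consider
\begin{equation}\label{eq:ex2}
x_{t+1}=x_t+u_t/T,\qquad\cZ_t=[-1,1]^2,\qquad J(z)=\frac1T\sum_{t<q}u_t^2+\frac{1-x_{2q}}4,
\end{equation}
with $z^0=0$. The last term is the stage cost at time $2q$. The margin is $s=1/\sqrt2$ for a multiple of the Euclidean norm.

\begin{proposition}\label{pr:stall}
Consider the task \eqref{eq:ex2}. Suppose that, at each time of each iteration $j$, a controller applies the first input of a feasible solution of \eqref{eq:std} whose objective, added to the cost already incurred, is at most $J^{j-1}$. Then $J^j-J^*\ge1/256$ for all $j$.
\end{proposition}

\textbf{Proof:} At time $T-1$ the hypothesis gives $J^j\le J^{j-1}$. We show by induction on $j$ that $u_t^j=0$ for $t<q$. Suppose this holds for all $i<j$, and let $t<q$. Since $e(t)<2q$, the stored cost-to-go of $z^i$ at time $e(t)$ is $J^i\ge J^{j-1}$. The terminal cost alone is then at least $J^{j-1}$. All stage costs are nonnegative, so the hypothesis forces $u_t^j=0$.

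It follows that $x_{2q}^j\le1/4$ and $J^j\ge3/16$. On the other hand, the input equal to $1/8$ on $[0,q)$, to $1$ on $[q,2q)$ and to $-9/16$ on $[2q,4q)$ is feasible and costs $3/16-1/256$. \cvd

The hypothesis is the inequality behind the proof of \cite[Thm.~2]{rb}. It holds for the sampled and the convex safe set, and for any exploration rule that preserves this certificate. Such controllers stop short of the optimum even when the horizon is a quarter of the task. For $N\ge2$, Theorem~\ref{th:rate} applies to the same task.

\section{Practical Considerations}
\subsection{Computation}
One iteration requires $\lceil T/D\rceil$ convex quadratically constrained problems \eqref{eq:mpc} of horizon at most $N$, and $T$ convex problems \eqref{eq:y} in $n+m$ variables. There are no integer variables and no backward pass over the task. The cost $h_t$ and the set $\cZ_t$ are used only at time $t$. The memory is $O(n)$ vectors per time step and does not grow with $j$.

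Only an upper bound on $\gamma$ is needed, and Lemma~\ref{lem:gamma} provides one. A bound within a factor $\sqrt n$ of $\gamma$ can be computed once for the plant. For this purpose one maximizes over $\cE$ each coordinate of each $x_t$ in a $\|\cdot\|_N$-orthonormal basis, which is a convex problem. Our constants are exponential in $n$ and have not been optimized. The results describe scaling laws, and we report no numerical tests.

\subsection{Uncertainty}
The proofs use an exact linear model and exact solutions of \eqref{eq:mpc} and \eqref{eq:y}. Disturbances, nonlinear dynamics and nonconvex constraints, such as the obstacle in the car example of \cite{rb}, are not covered by Theorems~\ref{th:feas} and \ref{th:rate}. The worst-case lower bounds apply to any class of tasks that contains our examples.

\section{Conclusions}
For linear systems with convex tasks of finite duration and a strictly feasible first trajectory, we determined the number of iterations needed under the terminal constraint of LMPC with horizon $N>n$. At fixed accuracy and margin, it is the recovery index of the plant, up to a logarithm and a constant depending on $n$. Its worst-case order is $(T/N)^n$. A controller that uses only horizon-$N$ problems attains this limit up to the same factors, while satisfying all constraints at every iteration. The convex safe set controller can need at least order $T^{2n}$ iterations at a fixed horizon, and the usual certificate of improvement can prevent convergence to the optimum altogether.

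\section{Appendix}
We prove Lemmas~\ref{lem:gamma} and \ref{lem:split}. On $\cR$ the pair $(A,B)$ is controllable, and $|z|^2$ is a positive definite stage cost. By linear quadratic theory \cite{riccati} there are $\Pi\succ0$, $S\succ0$ and $K$ such that $\hat A=A+BK$ has spectral radius less than one and, along all trajectories in $\cR$,
\begin{equation}\label{eq:ric}
|z_t|^2+|x_{t+1}|_\Pi^2-|x_t|_\Pi^2=\|\omega_t\|_2^2,\qquad\omega_t=S^{1/2}(u_t-Kx_t).
\end{equation}
Here $|x|_\Pi^2=x^\top\Pi x$ in coordinates on $\cR$; if $\cR=\{0\}$, all terms involving the state vanish. The dynamics become $x_{t+1}=\hat Ax_t+\hat B\omega_t$ with $\hat B=BS^{-1/2}$. Let
\[
W_L=\sum_{t<L}\hat A^t\hat B\hat B^\top(\hat A^\top)^t.
\]
For $L\ge n$, the least energy $\sum\|\omega_t\|_2^2$ needed to reach $x$ from zero in $L$ steps is $|x|^2_{W_L^{-1}}$. Summing \eqref{eq:ric} gives
\begin{equation}\label{eq:VW}
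V_L(x)=|x|_\Pi^2+|\hat A^Lx|^2_{W_L^{-1}}.
\end{equation}
The following inequality of Tur\'an type compares different horizons.

\begin{lemma}\label{lem:turan}
For $n\le L\le H$ we have $W_H\preceq n\,\mathrm e^{2n}(4H/L)^{2n-1}W_L$.
\end{lemma}

\textbf{Proof:} Let $\rho=H/L$ and $q=\lfloor L/n\rfloor\ge L/(2n)$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\Phi=\hat A^q$, completed by zeros if $\dim\cR<n$. They lie in the unit disc. Newton interpolation and the Cayley--Hamilton theorem give
\[
\Phi^i=\sum_{k=0}^{n-1}c_{ik}\prod_{l=1}^k(\Phi-\sigma_lI).
\]
The divided difference $c_{ik}$ is the sum of the $\binom ik$ monomials of degree $i-k$ in $\sigma_1,\dots,\sigma_{k+1}$. The absolute values of the coefficients of the $k$-th product add up to at most $2^k$.

Fix a vector $x$ and put $f_t=\|x^\top\hat A^t\hat B\|_2$. If $0\le a<q$ and $a+qi<H$, then $i<2n\rho$ and
\[
f_{a+qi}\le\sum_{k<n}\frac{(4n\rho)^k}{k!}\,\max_{l<n}f_{a+ql}\le\mathrm e^n(4\rho)^{n-1}\max_{l<n}f_{a+ql}.
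\]
For each $a$ there are at most $4n\rho$ such indices $i\ge0$. The times $a+ql$ with $a<q$ and $l<n$ are distinct and smaller than $L$. Squaring and summing gives $\sum_{t<H}f_t^2\le n\,\mathrm e^{2n}(4\rho)^{2n-1}\sum_{t<L}f_t^2$. \cvd

\textbf{Proof of Lemma~\ref{lem:gamma}:} Let $z\in\cE$. If $t>T-N$, then $z$ itself shows that $V_N(x_t)\le N$. Let $t\le T-N$. Summing \eqref{eq:ric} over $[0,T)$ and over $[t,T)$ gives $\sum_k\|\omega_k\|_2^2\le T$ and $|x_t|_\Pi^2\le T$. The inputs $\omega_0,\dots,\omega_{t-1}$ followed by $N$ zeros reach $\hat A^Nx_t$ in at most $T$ steps, so $|\hat A^Nx_t|^2_{W_T^{-1}}\le T$. By \eqref{eq:VW} and Lemma~\ref{lem:turan},
\[
\frac{V_N(x_t)}N\le\frac TN\Big(1+n\,\mathrm e^{2n}(4T/N)^{2n-1}\Big)\le n\,(4\mathrm eT/N)^{2n}.
\]
The claim follows because $4\mathrm e<11$. \cvd

\textbf{Proof of Lemma~\ref{lem:split}:} Let $L=N-2D+1$. Since $D\le(N-n+3)/4$, we have $N>L\ge(N+n-1)/2\ge\max\{n,N/2\}$. Fix $z\in\cE$.

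First, we bound the effort needed to return to zero in $L$ steps. Given $t$, let $t'=t-(N-L)$. Then $\hat A^Lx_t=\hat A^Nx_{t'}+\bar x$, where $\bar x$ is reached from zero in $N$ steps by $\omega_{t'},\dots,\omega_{t-1}$ followed by $L$ zeros. By \eqref{eq:ric} and \eqref{eq:VW}, the energy of these inputs is at most $N+|x_t|^2_\Pi\le2N\gamma^2$. Also $|\hat A^Nx_{t'}|^2_{W_N^{-1}}\le V_N(x_{t'})\le N\gamma^2$. Hence $|\hat A^Lx_t|^2_{W_N^{-1}}\le6N\gamma^2$. Lemma~\ref{lem:turan} with $H=N\le2L$ gives
\begin{equation}\label{eq:VL}
V_L(x_t)\le\big(1+6n\,\mathrm e^{2n}8^{2n-1}\big)N\gamma^2\le n\,22^{2n}N\gamma^2=:\bar V.
\end{equation}

The minimizer in \eqref{eq:V} is linear in $x$; write it as $(F_0x,\dots,F_{L-1}x)$. Let $m_i$ be the operator norm of $F_i$ from $(\cR,\sqrt{V_L})$ to $(\rr^{n+m},|\cdot|)$, with $m_i=0$ outside $0\le i<L$. Summing the identity $\sum_i|F_ix|^2=V_L(x)$ over a $V_L$-orthonormal basis gives $\sum_im_i^2\le n$.

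Next, for each integer $a\ge0$ we define an excursion $d^a$. If $a+L\ge T$, let $d^a=z$. Otherwise $d^a$ follows $z$ before time $a$, equals $F_{t-a}x_a$ for $a\le t<a+L$, and is zero afterwards. In both cases $d^a$ agrees with $z$ before time $a$ and is an excursion on $[0,\min\{a+L,T\})$. Averaging over $a$ turns the energy bound \eqref{eq:VL} into a pointwise bound. Set
\[
c^0=0,\qquad c^k=\frac1D\sum_{a=kD}^{(k+1)D-1}d^a\quad(k\ge1).
\]
By the Cauchy--Schwarz inequality and $N/D\le4(n+1)$,
\[
|c_t^k|\le1+\frac{\sqrt{\bar V}}D\sum_{a=kD}^{(k+1)D-1}m_{t-a}\le1+\sqrt{n\bar V/D}\le1+2n\sqrt{n+1}\;22^n\gamma\le\frac\alpha2.
\]

Finally, let $\xi_k=c^{k+1}-c^k$. It vanishes before time $kD$, and its state at that time is zero. It also vanishes from time $\min\{(k+2)D-1+L,T\}=e(kD)$ on. Hence $\xi_k\in\Xi_k$. Since $c^k=z$ for $k=\lceil T/D\rceil$, the sum of the $\xi_k$ is $z$. \cvd

\end{document}
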